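# The Stochastic and Finite-Sum Gradient Complexity of Non-Negative PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Metel and Takeda proved that $O(\epsilon^{-5})$ stochastic gradient calls, or $O(n^{2/3}\epsilon^{-3})$ calls for a sum of $n$ terms, give an $\epsilon$-accurate solution of a constrained, regularized non-convex problem. We determine how far these counts can be lowered on their model problem, non-negative principal component analysis. In our setting each sample is a positive semidefinite matrix of bounded norm and arbitrary rank, and all computation other than gradient calls is free. The complexity is $\Theta(\epsilon^{-3})$ in the stochastic case and $\Theta(\min\{\sqrt n\,\epsilon^{-2},\epsilon^{-3}\})$ for finite sums. The lower bounds hold for all randomized algorithms, in dimension polynomial in $1/\epsilon$. They hold even without a regularizer, provided the trivial solutions near the origin are excluded. Thus the rates of variance reduction for general smooth losses cannot be improved for concave quadratics on this one fixed feasible set.

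## 1 Introduction

The subject of this paper is the problem
$$\min_{w\in\mathbb R^d}\ \Phi(w):=f(w)+g(w)+h(w),\qquad f(w):=-\tfrac12w^TAw,\tag{1}$$
where $g$ is a known $l$-Lipschitz regularizer and $h$ is the indicator function of $\mathcal C=\{w:w\ge0,\ \|w\|\le1\}$. In the finite-sum case $A=\frac1n\sum_{j=1}^nA_j$. In the stochastic case, which we denote by $n=\infty$, $A=\mathbb E[A_\xi]$. Every sample satisfies
$$0\preceq A_j\preceq LI,\qquad \|A_j-A\|\le\sigma\le L.\tag{2}$$
One may think of $A_j$ as the second moment matrix of a batch of data.

Metel and Takeda (2019) treat (1) with an arbitrary smooth $f$ and convex $h$. They use non-negative sparse PCA both as their motivating example and in their experiments. For ordinary PCA, methods such as Lanczos iteration exploit the quadratic objective, so it is natural to expect a similar gain here. We show that there is none over general-purpose variance reduction. The number of gradient calls required is of order
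$$N_*:=\frac{L}{\epsilon^2}\Big(L+\sigma\min\Big\{\sqrt n,\frac\sigma\epsilon\Big\}\Big).$$

**Related work:** The rates $\epsilon^{-3}$ and $\sqrt n\,\epsilon^{-2}$ are achieved by recursive gradient estimators (Nguyen et al., 2017; Fang et al., 2018), also with a non-convex proximal term (Xu et al., 2019). Matching lower bounds under mean-squared smoothness are due to Fang et al. (2018) and Arjevani et al. (2023), building on the chains of Carmon et al. (2020). Peng et al. (2026) obtained the finite-sum bound for individually smooth components by spreading a weak signal over all of them, an idea that our construction shares. All of these hard instances are unconstrained and non-quadratic. They hide later coordinates behind flat gates, which a quadratic does not have.

For quadratics, Hamaguchi et al. (2026) proved that deterministic algorithms need $\Omega(\epsilon^{-2})$ exact gradients over a known polytope. Simchowitz et al. (2018) proved matrix-vector lower bounds for ordinary PCA using truncated likelihood ratios, and we use a change of measure of that kind. Our substitute for a gate is a planted vector in a random subspace, a model studied by Demanet and Hand (2014), among others.

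**Our contributions:**

- We prove the lower bound $\Omega(N_*)$ for randomized algorithms with unlimited projections and proximal operations (Theorem 4). We know of no earlier $\Omega(\epsilon^{-3})$ or $\Omega(\sqrt n\,\epsilon^{-2})$ bound for this problem.
- We construct a matrix for which every approximate stationary point away from the origin, including saddle points, reveals the end of a long hidden chain (Lemma 1).
- We verify that a standard variance reduced method matches the bound in $L,\sigma,n$ and $\epsilon$ (Theorem 5). Table 1 gives a comparison.

*Table 1: Gradient call complexities, with $L$, $\sigma$ and the initial gap fixed.*

| Reference | Setting | Stochastic | Finite-sum |
|---|---|---|---|
| Metel and Takeda (2019) | includes (1) | $O(\epsilon^{-5})$ | $O(n^{2/3}\epsilon^{-3})$ |
| Arjevani et al. (2023) | non-quadratic, mean-squared smooth | $\Omega(\epsilon^{-3})$ | |
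| Peng et al. (2026) | non-quadratic, each sample smooth | | $\Omega(\sqrt n\,\epsilon^{-2})$ |
| Corollary 6 | problem (1), each sample smooth | $\Theta(\epsilon^{-3})$ | $\Theta(\min\{\sqrt n\,\epsilon^{-2},\epsilon^{-3}\})$ |

Our hard samples have high rank. The theorem cannot hold for rank one samples, since one generic call reveals such a sample and $n$ calls then reveal $A$.

## 2 Background

Norms are Euclidean or spectral unless marked, and $\Pi$ denotes projection. The letters $c,C$ and the symbol $\lesssim$ involve only absolute constants.

A gradient call returns $A_jw$ for any chosen $j$ and $w\in\mathbb R^d$. In the stochastic case the samples are drawn at random and may be reused. Algorithms may be randomized and may compute anything between calls.

For $0<\gamma\le1/L$, the subdifferential mapping of Metel and Takeda is
$$\mathcal G_\gamma(w)=\big\{\gamma^{-1}\big(w-\Pi_{\mathcal C}(w+\gamma(Aw-s))\big):s\in\partial g(w)\big\},$$
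where $\partial$ is the limiting subdifferential. An output $\bar w$ is *$\epsilon$-accurate* if $\mathbb E\operatorname{dist}(0,\mathcal G_\gamma(\bar w))\le\epsilon$. A larger fixed $\gamma$, such as their choice $\gamma=1$, changes this distance by a factor of at most $\gamma L$ (Beck, 2017, Theorem 10.9). When $g=0$ the origin is stationary, so in that case we ask for $\|\bar w\|\ge1/2$.

We call $(w,\lambda)$ a *$\delta$-pair* of a symmetric matrix $M$ if $w\ge0$, $\|w\|=1$, and for some $e$ with $\|e\|\le\delta$,
$$F:=Mw-\lambda w+e\le0,\qquad\langle F,w\rangle=0.\tag{3}$$

We use the following standard facts (see Vershynin, 2018).

- The unit sphere of $\mathbb R^k$ has a $\delta$-net of size at most $(1+2/\delta)^k$.
- A coordinate $x$ of a uniform unit vector in $\mathbb R^p$ satisfies $\mathbb Ee^{ax}\le e^{a^2/2p}$. Hence $\mathbb Ee^{ax^2}\le(1-2a/p)^{-1/2}$ for $0\le a<p/2$, and the projection of the vector on a $k$-dimensional subspace is longer than $\delta$ with probability at most $5^ke^{-p\delta^2/8}$.
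- A 1-Lipschitz function of that vector deviates from its mean by $\delta$ with probability at most $2e^{-cp\delta^2}$.
- A matrix of size at most $m\times m$ with i.i.d. centered Gaussian entries of variance at most $1/m$ has norm at most 3, except with probability $e^{-m/2}$.

## 3 Auxiliary matrices

Let $\rho$ be a small absolute constant and let $0<\beta,r\le\rho$. Set
$$K=\lfloor\rho/\beta\rfloor,\qquad B=\lfloor\rho^2/r^2\rfloor,\qquad T=K(B+1)-1,$$
and assume $K\ge2$. We arrange *units* $0,\dots,T$ into *stages* $k=0,\dots,K-1$. Stage $k$ consists of its *head*, unit $k(B+1)$, and its *tail*, the next $B$ units. The last head is $i_*=(K-1)(B+1)\ge T/2$.

Unit 0 owns a scalar $w_0$. Each unit $i\ge1$ owns a block $w_i\in\mathbb R^D$, where $10$ divides $D$. Each tail unit also owns a scalar $z_i$. We write $w^{(k)}$ for all variables of stage $k$.

Let $W=\mathbf 1^\perp\subset\mathbb R^D$ and $m=\lfloor c_1D\rfloor$ for a small absolute constant $c_1$, and regard $\mathbb R^m$ as a fixed subspace of $W$. The *data* are orthogonal $m\times m$ matrices $U_0,\dots,U_{T-1}$ and linear isometries $Q_1,\dots,Q_T:\mathbb R^m\to W$. Fix a unit vector $\theta_0\in\mathbb R^m$ and put $\theta_{i+1}=U_i\theta_i$. Define
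$$R_0=\theta_0,\quad y_0=w_0,\qquad R_i=\tfrac{\sqrt{10}}3Q_i^T,\quad y_i=\sqrt{10/D}\,\mathbf 1^Tw_i\quad(i\ge1).$$
For $i$ in the tail of stage $k$, let $t_i=y_i+z_i-r\hat y_k$, where a hat marks the value at the head of a stage. Let $\beta_i=\beta r$ for heads and $\beta_i=\beta$ otherwise. The symmetric matrices $H$ and $M$ are given by
$$w^THw=\sum_{i=0}^T\big(\|R_iw_i\|^2-\|w_i\|^2\big)+2\sum_{i=0}^{T-1}\beta_i\langle R_{i+1}w_{i+1},U_iR_iw_i\rangle,\tag{4}$$
$$w^TMw=w^THw+\sum_{k=0}^{K-1}\Big(k\beta\|w^{(k)}\|^2+\sum_{i\text{ in tail }k}\big(\tfrac\beta4z_i^2-t_i^2\big)\Big).$$
We call the terms of the second sum in (4) *links*.

The intended behavior is as follows. A head carrying most of the mass switches on its tail units one at a time, each to amplitude about $r$. The last of them excites the next head. That head has a larger diagonal term and takes over the mass. The same unit of mass is thereby used $K$ times, which lets a long chain of weak links fit in the unit ball.

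To remove stationary points of low value, we attach a tree. Its leaves are all the coordinates other than $w_0$. At each level we pair the nodes and give each pair, and any leftover node, a parent. This ends with one node at some height $J$, which we identify with $w_0$. Each node of height $1\le j<J$ is a new coordinate, with diagonal entry $-\rho+j\rho/(2J)$. Finally we add $\tau:=\rho\beta r/5$ times the adjacency matrix $\Gamma$ of the tree, and call the result $\tilde M$. Since $\|\Gamma\|\le3$ and $\sum t_i^2\le(11+10\rho^2)\|w\|^2$, we have $\|\tilde M\|\le13$.

For $S\subset\{1,\dots,D\}$ of size $D/10$, let $s(S)\in W$ be the unit vector equal to $3/\sqrt D$ on $S$ and $-1/(3\sqrt D)$ elsewhere. The data are *planted* on sets $S_i$ if, for each $i\ge1$:

- **(P1)** $Q_i\theta_i=s_i:=s(S_i)$.
- **(P2)** For every unit vector in $V_i:=\operatorname{range}(Q_i)\cap s_i^\perp$, the squares of its negative entries outside $S_i$ sum to at least $1/3$.

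**Lemma 1.** *If $\rho$ is a small enough absolute constant, $J\le1/(40\beta r)$, and the data are planted, then every $\rho\tau$-pair of $\tilde M$ satisfies $\langle s_{i_*},w_{i_*}\rangle\ge3/4$.*

The proof is in Section S1 of the supplementary material. From now on $\rho$ is fixed.

## 4 Lower bound for stochastic and finite-sum problems

We draw the data at random. The $U_i$ are independent Haar matrices, and the $S_i$ are independent and uniform. Draw $x_i$ uniformly from the cap
$$\{x\in W:\|x\|=1,\ \langle x,s_i\rangle\ge\sqrt{1-D^{-2}}\},$$
so that $\|x_i-s_i\|\le2/D$. Let $O_i$ be a Haar orthogonal map of $W$ conditioned on $O_i\theta_i=x_i$, and let $Q_i$ be its restriction to $\mathbb R^m$.

For finite $n$, take independent $m\times m$ matrices $Z_{ij}$ with i.i.d. $\mathcal N(0,1/m)$ entries, and put
$$X_{ij}=U_i+\sqrt n\Big(Z_{ij}-\frac1n\sum_{j'=1}^nZ_{ij'}\Big).$$
Let $\tilde M_j$ be $\tilde M$ with $U_i$ replaced by $X_{ij}$ in the links. The average of the $\tilde M_j$ is $\tilde M$.

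### 4.1 Complexity analysis

The next two statements are proved in Sections S2 and S3.

**Property 2.** *Except with probability $CnTe^{-cD}$, we have $\|\tilde M_j-\tilde M\|\le7\beta\sqrt n$ for all $j$, and $\tilde M$ is within $C/D$ of a matrix built from data planted on the $S_i$.*

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $n,T\ge1/c_0$ and $D\ge(nT)^{25}$. Suppose an algorithm asks for $N\le c_0nT$ products $\tilde M_jw$, where in each call it may also multiply all links by a number of its choice. Then, with probability at least $1-1/D$, its output satisfies $|\langle x_{i_*},\bar w_{i_*}\rangle|\le\|\bar w\|/10$.*

**Theorem 4.** *Let $0<\epsilon\le cL$, $0\le\sigma\le L$ and $1\le n\le\infty$. There are a dimension $d$ with $(L/\epsilon)^2\le d\le(L/\epsilon)^C$ and a distribution over instances satisfying (2) such that the following holds for every algorithm making at most $cN_*$ gradient calls.*

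*(a) For every fixed $g$ with $l\le\epsilon$,*
$$\mathbb P\big(\|\bar w\|\ge\tfrac12\text{ and }\operatorname{dist}(0,\mathcal G_\gamma(\bar w))\le2\epsilon\big)\le\tfrac1{10}.$$

*(b) For $g(w)=-40\epsilon w_0$, the same bound holds without the condition on $\|\bar w\|$.*

Part (a) covers $g=0$. When $L\ge1$, it also covers MCP and SCAD with the weight $1/d$ used in the experiments of Metel and Takeda, for which $l=d^{-1/2}$.

*Proof.* Choose a small absolute constant $c'$, and then a much smaller $c''$. Set
$$n'=\min\{n,\lfloor c''\sigma^2/\epsilon^2\rfloor\}.$$
Suppose first that $n'\ge1/c_0$, and define $\beta$ and $r$ by
$$\beta=\frac{c'\sigma}{L\sqrt{n'}},\qquad\beta r=\frac{10^4\epsilon}{\rho^2L}.$$
Then $\beta\le\rho/2$, $r\le\rho$ and $\rho\tau=2000\epsilon/L$. The length $T$ is of order
$$\frac1{\beta r^2}\asymp\frac{\sigma L}{\sqrt{n'}\,\epsilon^2}\gtrsim\frac L\epsilon.$$
Take $D$ of order $(L/\epsilon)^{80}$, so that $J=O(\log(L/\epsilon))$. For small $\epsilon/L$, the size conditions of Lemmas 1 and 3 hold with $n'$ in place of $n$.

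Build the $n'$ matrices $\tilde M_j$. If $n=\infty$, a sample is one of them chosen uniformly. If $n$ is finite, repeat each $\lfloor n/n'\rfloor$ times with its links multiplied by $n/(n'\lfloor n/n'\rfloor)\le2$, and fill the remaining places with the matrix that has no links. In both cases the mean is $\tilde M$.

Map each matrix $X$ to $\frac L{40}(X+20I)$. On the event of Property 2, on which we condition, the results satisfy (2), because $\beta\sqrt{n'}=c'\sigma/L$. Also $A\succeq\frac{7L}{40}I$.

Suppose $\operatorname{dist}(0,\mathcal G_\gamma(\bar w))\le2\epsilon$, attained at $s\in\partial g(\bar w)$. Put $w=\Pi_{\mathcal C}(\bar w+\gamma(A\bar w-s))$. Then $\|w-\bar w\|\le2\epsilon/L$, and the optimality condition of the projection gives
$$Aw-s+e\in N_{\mathcal C}(w),\qquad\|e\|\le4\epsilon.$$
Elements of this normal cone have the form $F+\lambda w$ with $F\le0$, $\langle F,w\rangle=0$ and $\lambda\ge0$, where $\lambda=0$ if $\|w\|<1$.

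In case (a) we have $\|w\|\ge1/4$, so $w/\|w\|$ belongs to a $20\epsilon$-pair of $A$.

In case (b), suppose that $\|w\|<1$. The inner product with $w$ gives $\frac{7L}{40}\|w\|\le4\epsilon$. Then $F_0\ge40\epsilon-23\epsilon-4\epsilon>0$, which is impossible. So $\|w\|=1$, and $w$ belongs to a $44\epsilon$-pair of $A$.

In either case we obtain a pair of the planted matrix in Property 2 with error at most $1760\epsilon/L+C/D\le\rho\tau$. Lemma 1 gives $\langle s_{i_*},w_{i_*}\rangle\ge\frac34\|w\|$, and hence $\langle x_{i_*},\bar w_{i_*}\rangle\ge\|\bar w\|/2>0$. By Lemma 3, this has probability below $1/10$ when the number of calls is at most $c_0n'T\asymp\sqrt{n'}\sigma L/\epsilon^2$. This proves the second term of $N_*$.

If $n'<1/c_0$, the first term of $N_*$ dominates up to a constant. To obtain that term, take the instance above with $\sigma=L$ and $\lceil1/c_0\rceil$ components, and form a new instance in which every sample equals their mean. Each call to it can be simulated by $\lceil1/c_0\rceil$ original calls, so $\Omega(L^2/\epsilon^2)$ calls are needed. We use whichever of the two instances gives the larger bound. ∎

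## 5 A matching variance reduced algorithm

The upper bound uses the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), analyzed as in Xu et al. (2019). We include it to confirm the dependence on each parameter. The function $\psi$ is either $g+h$ or the indicator function of $\{w\ge0,\|w\|=1\}$. In the second case each step is a closed-form projection. In the first it is a joint minimization, which uses no gradient calls but need not be cheap.

**Algorithm 1.** Input: $w^1\in\operatorname{dom}\psi$, integers $b,N\ge1$, and $\bar L=L+3\sigma\sqrt b$. For $k=1,\dots,N$:

1. If $b$ divides $k-1$, let $V^k$ be the average of $-A_jw^k$ over all $j$ when $b=n$, and over $b$ independent samples otherwise.
2. If not, draw one sample and let $V^k=V^{k-1}-A_j(w^k-w^{k-1})$.
3. Choose $w^{k+1}\in\arg\min_w\{\langle V^k,w\rangle+\frac{\bar L}2\|w-w^k\|^2+\psi(w)\}$.

Output $\bar w=w^{R+1}$, with $R$ uniform in $\{1,\dots,N\}$.

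### 5.1 Convergence analysis

**Theorem 5.** *Assume (2), $\epsilon\le L$ and $l\le L$. With $\psi=g+h$ and suitable $b,N$, Algorithm 1 finds an $\epsilon$-accurate solution in $O(N_*)$ gradient calls. If $l\le\epsilon/2$, the same holds with the second choice of $\psi$, and then $\|\bar w\|=1$.*

*Proof.* Take $b=\min\{n,1+\lfloor C\sigma^2/\epsilon^2\rfloor\}$ and $N=\lceil C\bar LL/\epsilon^2\rceil$. Let $\delta_k=w^{k+1}-w^k$ and $\eta_k=V^k-\nabla f(w^k)$. Between restarts the errors $\eta_k$ form a martingale, so
$$\sum_k\mathbb E\|\eta_k\|^2\le N\epsilon^2/C+b\sigma^2\sum_k\mathbb E\|\delta_k\|^2.$$
Concavity of $f$, step 3 and Young's inequality give
$$(f+\psi)(w^{k+1})\le(f+\psi)(w^k)-\tfrac{\bar L}4\|\delta_k\|^2+\tfrac1{\bar L}\|\eta_k\|^2.$$
The function $f+\psi$ varies by at most $3L$ on its domain, and $\bar L^2\ge8b\sigma^2$. Summing over $k$, we find that $\bar L^2\mathbb E\|\delta_R\|^2$ and $\mathbb E\|\eta_R\|^2$ are both $O(\epsilon^2/C)$.

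By step 3, the vector $e=\nabla f(\bar w)-V^R-\bar L\delta_R$ lies in $\nabla f(\bar w)+\partial\psi(\bar w)$. Its norm is at most $\|\eta_R\|+2\bar L\|\delta_R\|$, so $\mathbb E\|e\|\le\epsilon/4$ for large $C$.

Nonexpansiveness of $\Pi_{\mathcal C}$ gives $\operatorname{dist}(0,\mathcal G_\gamma)\le\operatorname{dist}(0,\nabla f+\partial g+N_{\mathcal C})$. Since $\partial(g+h)\subset\partial g+N_{\mathcal C}$, the first claim follows.

For the second choice of $\psi$, we have $e=-A\bar w+F+\lambda\bar w$ with $F\le0$ and $\langle F,\bar w\rangle=0$. Thus $\lambda\ge-\|e\|$. Replacing $\lambda$ by $\lambda_+$ and adding a subgradient of $g$ bounds the distance by $2\|e\|+l$.

In both cases the number of calls is at most $2N+b=O(N_*)$. ∎

**Corollary 6.** *Assume (2) and $\epsilon\le cL$. In the worst case over dimensions, data and regularizers, each of the following tasks has gradient call complexity $\Theta(N_*)$:*

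*(i) finding an $\epsilon$-accurate solution of norm at least $1/2$, when $l\le\epsilon/2$;*

*(ii) finding any $\epsilon$-accurate solution, when $l\le L$.*

*For $\sigma=L$ this complexity is $\Theta(\min\{\sqrt n(L/\epsilon)^2,(L/\epsilon)^3\})$.*

*Proof.* By Markov's inequality, an $\epsilon$-accurate output has distance at most $2\epsilon$ with probability at least $1/2$. Now apply Theorems 4 and 5. ∎

## 6 Conclusion

On non-negative PCA with matrix samples, the gradient counts $\epsilon^{-5}$ and $n^{2/3}\epsilon^{-3}$ can be lowered to $\epsilon^{-3}$ and $\min\{\sqrt n\,\epsilon^{-2},\epsilon^{-3}\}$, and no further. The dimension of our instances is a polynomial of high degree, which we have not tried to reduce. Our lower bound uses weak regularizers, so it does not rule out faster methods when a strong sparsity penalty confines the solution to few coordinates.

---

# Supplementary Material

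Notation introduced within a section is local to it.

## S1 Proof of Lemma 1

In this section, implied constants do not depend on $\rho$. We first treat the matrix without the tree.

**Property 7.** *For planted data, every $\rho\beta r$-pair $(w,\lambda)$ of $M$ with $\lambda\ge-\rho$ satisfies $\langle s_{i_*},w_{i_*}\rangle\ge0.8$.*

*Proof.* **Step 1: one block.** Let $u_i$ and $\bar u_i$ be the normalized indicator vectors of $S_i$ and of its complement, with $u_0=1$ and $\bar u_0=0$. For $i\ge1$ we have $s_i=(3u_i-\bar u_i)/\sqrt{10}$. By (P1) and $Q_i^T\mathbf 1=0$,
$$R_iu_i=\theta_i,\qquad R_i^T\theta_i=u_i-\bar u_i/3,\qquad y_i=\langle u_i+3\bar u_i,w_i\rangle.$$
Write $w_i=a_iu_i+v_i$ with $v_i\perp u_i$, and let $b_i=\langle\bar u_i,v_i\rangle$. Then $a_i,b_i\ge0$, $y_i=a_i+3b_i$, and $v_i\ge0$ outside $S_i$.

Deleting the negative entries outside $S_i$ of a vector in $V_i$ cannot decrease its inner product with $v_i$. So (P2) gives $\|\Pi_{V_i}v_i\|^2\le\frac23\|v_i\|^2$. As $\bar u_i\perp V_i$,
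$$\|R_iv_i\|^2=\tfrac19\big(b_i^2+\|\Pi_{V_i}v_i\|^2\big)+\|\Pi_{V_i}v_i\|^2\le\tfrac79\|v_i\|^2.\tag{5}$$
In particular, $\|R_iw_i\|^2-\|w_i\|^2\le-\frac23a_ib_i\le0$. It follows that $\lambda=w^TMw+\langle e,w\rangle\le5\rho$.

Put $\mu_k=\lambda-k\beta$ and $\nu_k=\beta+|\mu_k|\le6\rho$. Call stage $k$ *critical* if $|\mu_k|\le\beta/4$. At most one stage is critical.

**Step 2: scalar conditions.** Quantities with indices out of range are zero. For a unit $i$ in stage $k$, let $p_i=-t_i$ if $i$ is in the tail, and $p_i=r\sum_{j\text{ in tail }k}t_j$ if $i$ is the head. Define
$$q_i=\beta_{i-1}a_{i-1}+\beta_ia_{i+1}\ge0,\qquad\phi_i=-\mu_ka_i+q_i+p_i.$$
The block of $F$ in (3) corresponding to $w_i$ is
$$F_i=\phi_iu_i+\big(3p_i-\tfrac13(a_i+q_i)\big)\bar u_i+(Hv)_i-\mu_kv_i+e_i.$$
Let $\bar e_i$ be the norm of $e$ on all coordinates of unit $i$. By (3), $\langle F_i,v_i\rangle=-a_i\langle F_i,u_i\rangle\ge0$. Together with (5) and $0\le b_i\le\|v_i\|$, this yields
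$$\|v_i\|\lesssim\bar e_i+\beta(\|v_{i-1}\|+\|v_{i+1}\|)+(9p_i-a_i)_+.\tag{6}$$

Let $E_i=C(\bar e_i+\|v_i\|+\beta\|v_{i-1}\|+\beta\|v_{i+1}\|)$ with $C$ large. Then $3b_i+\bar e_i\le E_i$. Restricting the coordinatewise identity $\min\{w_i,-F_i\}=0$ to $S_i$ gives $|\min\{a_i,-\phi_i\}|\le E_i$. Thus
$$\phi_i\le E_i,\qquad\text{and }|\phi_i|\le E_i\text{ if }a_i>E_i.\tag{7}$$
The row of $z_i$ in (3) gives
$$t_i\ge(\tfrac\beta4-\mu_k)z_i-\bar e_i,\qquad\text{and }t_i\le(\tfrac\beta4-\mu_k)z_i+\bar e_i\text{ if }z_i>0.\tag{8}$$
Write $E^{(k)}$ for the Euclidean norm of $(E_i)$ over stage $k$, and $E$ for its norm over all units.

**Step 3: one stage.** For $i$ in the tail of stage $k$, put $x_i=a_i+z_i$, so that $x_i\le r\hat y_k+t_i$. We claim that
$$|t_i|\le\nu_kx_i+q_i+2E_i.$$
The lower bound on $t_i$ follows from (8). The upper bound follows from (8) if $z_i>0$, from (7) if $a_i>E_i$, and from $t_i\le y_i\le2E_i$ otherwise.

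Take $\ell_\pi$ norms over the tail, for $\pi\in\{1,2,\infty\}$. We have
$$\|q\|_\pi\le2\beta\|x\|_\pi+\beta r\hat a_k+\beta\hat a_{k+1},\qquad\|x\|_\pi\le r\hat y_kB^{1/\pi}+\|t\|_\pi.$$
Since $\nu_k$ is small, it follows that
$$\|t\|_\pi\lesssim\nu_kr\hat y_kB^{1/\pi}+\beta\hat a_{k+1}+\|(E_i)\|_\pi.$$
Using $r^2B\le\rho^2$ and $\hat y_k\le\hat a_k+E^{(k)}$, we obtain
$$|\hat p_k|\lesssim\rho^2\nu_k\hat a_k+\beta r\hat a_{k+1}+\rho E^{(k)},\tag{9}$$
$$\|x\|_2\lesssim\rho\hat a_k+\beta\hat a_{k+1}+E^{(k)},\qquad\|x\|_\infty\lesssim r\hat a_k+\beta\hat a_{k+1}+E^{(k)}.\tag{10}$$

**Step 4: locating the mass.** A non-critical stage has $\nu_k\le5|\mu_k|$. Apply (7) to its head $i$, using (9) for stage $k$ and the second bound of (10) for stage $k-1$. After absorbing the terms $\rho^2\nu_k\hat a_k$ and $\beta^2\hat a_k$, we get
$$\nu_k\hat a_k\lesssim E^{(k)}+E^{(k-1)}+\beta r(\hat a_{k-1}+\hat a_{k+1}+a_{i+1}).$$
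Since $\sum a_i^2\le1$,
$$\Big(\sum_{k\text{ non-critical}}\nu_k^2\hat a_k^2\Big)^{1/2}\lesssim E+\beta r.\tag{11}$$

We now bound the last term of (6) in three cases.

- At the head of stage $k$, (9) gives $(9p_i-a_i)_+\lesssim\beta r\hat a_{k+1}+\rho E^{(k)}$.
- In a tail with $\mu_k\le\beta/4$, (8) gives $p_i\le\bar e_i$.
- In a tail with $\mu_k>\beta/4$, (8) gives first $z_i\le r\hat y_k+\bar e_i$ and then $p_i\le\nu_kr\hat y_k+2\bar e_i$.

Summing squares in (6) and using (11) gives $\|v\|\lesssim\|e\|+\beta\|v\|+\rho E+\beta r$. Since $E\lesssim\|e\|+\|v\|$ and $\rho$ is small, we conclude that $E\lesssim\beta r$.

By (11), the amplitudes of the non-critical heads have total norm $O(r)$. By (10), the $x_i$ have total norm $O(\rho)$. As $\|w\|=1$, there is a critical stage $k$, and $\hat a_k\ge0.9$.

Return to (6) for the units of stages $k$ and $k+1$. Only the first two cases above occur, and $\hat a_{k+1},\hat a_{k+2}\lesssim r\le\rho$. For these units we therefore have the sharper bound
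$$E_i\lesssim\rho\beta r.\tag{12}$$

**Step 5: the critical stage is the last.** We show by induction along its tail that $a_i\ge0.9r\hat a_k$. At each tail unit, the head or the induction hypothesis gives $q_i\ge0.9\beta r\hat a_k$.

Suppose $z_i>0$. By (8), $t_i\le\beta z_i/2+\bar e_i$. Then $x_i\le r\hat y_k+t_i$ implies $x_i\le1.1r\hat a_k$. Hence
$$\phi_i\ge0.9\beta r\hat a_k-\tfrac\beta2x_i-\bar e_i\ge0.3\beta r,$$
which contradicts (7) and (12). So $z_i=0$. Now (8) gives $t_i\ge-\bar e_i$, and
$$a_i=r\hat y_k+t_i-3b_i\ge r\hat a_k-E_i\ge0.9r\hat a_k.$$

If stage $k+1$ exists, then $\mu_{k+1}<0$. By (8), $t_i\ge-\bar e_i$ throughout its tail, so $\hat p_{k+1}\ge-\rho\|e\|$. Its head then has $\phi_i\ge0.81\beta r-\rho\|e\|$, again contradicting (7) and (12).

Thus $k=K-1$, and $\langle s_{i_*},w_{i_*}\rangle=(3a_{i_*}-b_{i_*})/\sqrt{10}\ge0.8$. ∎

*Proof of Lemma 1.* The rows of $\tilde M$ indexed by non-leaf nodes have non-negative off-diagonal entries. For the root $w_0$, this holds because its entries in $M$ are $r$ at $z_i$ and $r(u_i+3\bar u_i)$ at $w_i$ for $i$ in the first tail, plus $\beta r(u_1-\bar u_1/3)$ at $w_1$.

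Call a non-leaf node *high* if its diagonal entry is at least $\lambda$. At a high node $j$, the condition $F_j\le0$ bounds the sum of its children's coordinates by $|e_j|/\tau$. The children of high nodes therefore have total norm at most $\rho$.

The diagonal entry of the root is $-Br^2\ge-\rho/2$. So the diagonal entry of each new node is below that of its parent by at least $\rho/(2J)\ge100\tau$. If the parent of a new node $j$ is not high, (3) gives $100\tau w_j\le\tau(\Gamma w)_j+|e_j|$. These nodes have total norm at most $0.04$. The new coordinates together thus have norm at most $0.1$.

If $\lambda<-\rho$, every non-leaf node is high. The non-root coordinates then have norm at most $\rho$, and the root's row gives $(\rho/2)w_0\le\rho\tau$. This contradicts $\|w\|=1$.

Hence $\lambda\ge-\rho$. Deleting the new coordinates and normalizing gives a pair of $M$ with error at most $(3\tau+\rho\tau)/0.99\le\rho\beta r$. Property 7 completes the proof. ∎

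## S2 Proof of Property 2

The Gaussian norm bound gives $\|X_{ij}-U_i\|\le3\sqrt n$ for all $i,j$, except with probability $nTe^{-m/2}$. Since $\|R_i\|^2\le10/9$, the first claim follows.

Compose each $Q_i$ with the plane rotation taking $x_i$ to $s_i$. This changes $\tilde M$ by $O(1/D)$ and establishes (P1). It also makes $V_i$ a uniformly random $(m-1)$-dimensional subspace of $W\cap s_i^\perp$.

Let $\chi(x)$ be the norm of the negative entries of $x$ outside $S_i$, which is a 1-Lipschitz function. For a uniform unit vector in $W\cap s_i^\perp$, symmetry gives
$$\mathbb E\chi^2=\frac{0.9D-1}{2(D-2)}\to0.45.$$
By concentration, $\chi\ge0.63$ except with probability $Ce^{-cD}$. If $c_1$ is small, this survives a union bound over a $0.04$-net of the unit sphere of $V_i$, which has at most $51^m$ points. Then $\chi\ge0.59>1/\sqrt3$ on that sphere, which is (P2). ∎

## S3 Proof of Lemma 3

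Fix the algorithm's random seed, append one call at $\bar w$, and put $k=3(N+1)$. We answer a call $(j,w)$ by revealing the following, for all applicable $i$, in three steps.

1. The vector $O_i^T\Pi_Ww_i$, which determines $R_iw_i$.
2. The vectors $X_{i-1,j}R_{i-1}w_{i-1}$ and $X_{ij}^TR_{i+1}w_{i+1}$.
3. The image under $O_i$ of the linear combination of these three vectors of $\mathbb R^m$ that occurs in $\tilde M_jw$.

These determine the requested product, whatever multiplier is placed on the links.

Let $\mathcal E_i\subset\mathbb R^m$ be the span of all vectors of these three kinds obtained so far at unit $i$. Then $\dim\mathcal E_i\le k$. We measure progress by
$$\alpha_i=\|\Pi_{\mathcal E_i}\theta_i\|^2.$$

Steps 1 and 3 reveal $O_i$ on a subspace $\mathcal K_i$, with image $\mathcal F_i$. The projection of $\mathcal K_i$ onto $\mathbb R^m$ lies in $\mathcal E_i$. Therefore
$$p_i:=\Pi_{\mathcal F_i}O_i\theta_i=O_i\Pi_{\mathcal K_i}\theta_i\qquad\text{satisfies}\qquad\|p_i\|^2\le\alpha_i.$$
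Gram–Schmidt in order of arrival gives an orthonormal basis of $\mathcal F_i$. It consists of *chosen* vectors, added in step 1, and *returned* vectors, added in step 3. Write $p_i=p_i'+p_i''$, with $p_i'$ in the span of the returned vectors and $p_i''$ in the span of the chosen ones.

Let $\mathbb P_i$ be the law in which $O_i,\dots,O_T$ are replaced by independent, unconditioned Haar maps. Let $\omega$ be the density of $x_1$ relative to the uniform measure on the unit sphere of $W$. Relative to $\mathbb P_i$, the true law of the matrices has density
$$\prod_{j\ge i}\omega(O_j\theta_j).\tag{13}$$

We need three properties. The first says that under $\mathbb P_i$, newly acquired progress crosses a link slowly.

**Property 8.** *Let $0<\kappa\le1/16$, $1\le P\le c\kappa^2n$, $0<\Lambda\le5\kappa$ and $i\ge2$. Fix a period of $P$ consecutive calls and a step within it, and mark values at the start of the period by $\circ$. Under $\mathbb P_i$, except with probability $C^ke^{-cD\Lambda}$, the values after that step satisfy*
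$$\alpha_i\le(1-\kappa)\alpha_{i-1}^\circ+\kappa\alpha_{i-1}+\Lambda/4.$$

*Proof.* Condition on all the random matrices except $U=U_{i-1}$ and $Z_j=Z_{i-1,j}$. Under $\mathbb P_i$ this leaves their law unchanged, and it fixes $\theta=\theta_{i-1}$. Put
$$\mathcal E=\mathcal E_{i-1},\qquad\mathcal E'=\mathcal E_i,\qquad\mathcal D=\mathcal E+U^T\mathcal E',\qquad\delta^2=\Lambda/12.$$

The space $\mathcal E$ contains every input to $X_{i-1,j}$ and every output of its transpose. Right multiplication of $U$ and all $Z_j$ by an orthogonal map fixing $\mathcal E$ pointwise therefore preserves both the prior and every answer. By induction over the answers, it preserves the conditional law given the transcript. Hence $\mathcal D\ominus\mathcal E$ is a rotation-invariant random subspace of $\mathcal E^\perp$, of dimension at most $k$. Except with probability $C^ke^{-cm\delta^2}$,
$$\|\Pi_{\mathcal D\ominus\mathcal E}\theta\|\le\delta\qquad\text{and}\qquad\|\Pi_{\mathcal D^\circ\ominus\mathcal E^\circ}\theta\|\le\delta.\tag{14}$$

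Next, let $\mathcal A=(\mathcal E+\mathcal D^\circ)\ominus\mathcal D^\circ$ and $\mathcal B=(U^T\mathcal E'+\mathcal D^\circ)\ominus\mathcal D^\circ$. We claim that, except with probability $C^ke^{-c\kappa m}$,
$$\|\Pi_{\mathcal B}\Pi_{\mathcal A}\|^2\le\kappa/2.\tag{15}$$

Condition on the transcript at the start of the period, on $U$ and all $Z_j$ restricted to $\mathcal D^\circ$, and on all $Z_j^T$ restricted to $U\mathcal D^\circ$. This information can be produced by adaptive exact products with $U$, the $Z_j$ and their transposes. So the remaining blocks $\hat U,\hat Z_j$, which map $(\mathcal D^\circ)^\perp$ to $(U\mathcal D^\circ)^\perp$, are still independent Haar and Gaussian matrices.

Whenever an index $j$ is used in the period, condition also on the entire corresponding block $\hat X_j$ of $X_{i-1,j}$. Add further indices until there are $P$ distinct ones. This determines $\mathcal A$ and $U\mathcal B$. Given $\hat U$, the $\hat X_j$ are exchangeable, so the adaptively selected blocks have the same joint law with $\hat U$ as the first $P$ blocks.

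Their mean $Y$ equals $\hat U$ plus independent Gaussian noise of entry variance $s^2/m$, where $s^2=n/P-1$. Their differences from $Y$ are independent of $(\hat U,Y)$. The posterior density of $\hat U$ relative to Haar measure is thus proportional to $\exp(m\langle Y,\hat U\rangle/s^2)$. Also $\|Y\|\le4s$, except with probability $e^{-m/2}$.

Composing $\hat U$ with a reflection changes $\langle Y,\hat U\rangle$ by at most $2\|Y\|$, and any two unit vectors are exchanged by a reflection. So for each unit vector $v$, the posterior density of $\hat Uv$ on the sphere is at most $e^{8m/s}$. For unit vectors $v\in\mathcal A$ and $v'\in U\mathcal B$, the posterior probability that $\langle v',\hat Uv\rangle>\sqrt{\kappa/8}$ is therefore at most
$$\exp\big(8m/s-(m-2k)\kappa/16\big)\le e^{-c\kappa m},$$
by the bound on $P$. A union bound over two $1/4$-nets proves (15).

Finally, let $x=\|\Pi_{\mathcal D^\circ}\theta\|^2$. By (14),
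$$x\le\alpha_{i-1}^\circ+\delta^2,\qquad\|\Pi_{\mathcal A}\theta\|^2\le\alpha_{i-1}+\delta^2-x.$$
Since $\mathcal E\subset\mathcal D^\circ\oplus\mathcal A\subset\mathcal D$ and $\mathcal B\subset\mathcal D\ominus\mathcal D^\circ$, (14) and (15) give $\|\Pi_{\mathcal B}\theta\|\le\sqrt{\kappa/2}\,\|\Pi_{\mathcal A}\theta\|+\delta$. Therefore
$$\alpha_i\le x+\|\Pi_{\mathcal B}\theta\|^2\le(1-\kappa)\alpha_{i-1}^\circ+\kappa\alpha_{i-1}+3\delta^2.\qquad∎$$

The other two properties control the density (13). Call $p\in\mathbb R^D$ *$\zeta$-spread* if its $\lceil\zeta D\rceil$ largest coordinates in absolute value have norm at most $C_1\zeta^{1/3}\|p\|$, where $C_1$ is a large absolute constant.

**Property 9.** *Let $k/D\le\zeta\le1/2$ and fix a step. Under $\mathbb P_i$, all $p_j'$ with $j\ge i$ are $\zeta$-spread, except with probability $Te^{-\zeta D}$. Moreover, $\Xi:=\exp\big(\frac D3\sum_{j\ge i}\|p_j''\|^2\big)$ satisfies $\mathbb E_i\Xi^{5/4}\le4^{kT}$.*

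*Proof.* Condition on the links and on $O_1,\dots,O_{i-1}$. Given the past, each returned vector $\xi_t$ at a unit $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $0.9D$. Set $\xi_t=0$ if call $t$ returns no new vector. For fixed unit vectors $a\in\mathbb R^{N+1}$ and $v\in\mathbb R^D$, the sum $\sum_ta_t\langle v,\xi_t\rangle$ is then subgaussian with variance proxy $2/D$.

Take a union bound over supports of $v$ of size $\lceil\zeta D\rceil$, and over $1/4$-nets for $a$ and $v$. Except with probability $e^{-\zeta D}$, all such sums are $O(\sqrt{\zeta\log(e/\zeta)})=O(\zeta^{1/3})$. This is the first claim.

For a chosen vector $q$, the coefficient of $p_j''$ along $q$ is $\langle O_j^Tq,\theta_j\rangle$. Given the past, $O_j^Tq$ is again uniform in dimension at least $0.9D$. Each such coefficient contributes to $\mathbb E_i\Xi^{5/4}$ a conditional factor of at most $(1-\frac{5}{6\cdot0.9})^{-1/2}<4$. ∎

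**Property 10.** *Let $\mathcal F\subset W$ have dimension at most $k$, and let $p=p'+p''$ with $p',p''\in\mathcal F$ orthogonal. Let $q\in W\ominus\mathcal F$ be a unit vector, let $b\ge0$, and suppose $\|p\|^2+b^2\le\zeta^2\le1/4$. For a uniform unit vector $x\in W$, put*
$$I=\mathbb E\big[\omega(x)\mathbb 1\{|\langle q,x\rangle|\ge b\}\ \big|\ \Pi_{\mathcal F}x=p\big].$$
*Then $I\le D^{Ck}e^{D\|p\|^2}$. If $p'$ is $\zeta$-spread, then*
$$I\le D^{Ck}\exp\Big(D\Big[\tfrac13\|p''\|^2-\tfrac16b^2+C\zeta^{1/3}(\|p\|^2+b^2)\Big]\Big).$$

*Proof.* Put $\eta=1/D$. The cap around $s=s(S)$ lies in a ball of radius $\eta$. Comparing its area with that of its base shows that it has measure at least $\eta^{D-2}/(2D)$.

Conditionally, $x$ is uniform on a sphere of radius $R=\sqrt{1-\|p\|^2}$ and dimension $D'=D-2-\dim\mathcal F$. A ball of radius $\eta$ covers a fraction at most $(\eta/R)^{D'}$ of that sphere. Averaging over $S$,
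$$I\le D^{Ck}R^{-D}\,\mathbb P_S\big(\|\Pi_{\mathcal F}s-p\|\le2\eta,\ |\langle q,s\rangle|\ge b-2\eta\big).\tag{16}$$
The first claim follows from $R^{-D}\le\exp(\frac D2(\|p\|^2+\|p\|^4))$.

Let $y=\sqrt Dp'$ and $y'=\sqrt D(p''\pm bq)/3$, so that $y\perp y'$. On the event in (16), one of the two signs gives
$$\langle y+y',\sqrt Ds\rangle\ge\|y\|^2+3\|y'\|^2-O(1).$$
At the cost of a factor $D+1$, we may take the entries of $\sqrt Ds$ to be independent, equal to $3$ with probability $1/10$ and to $-1/3$ otherwise. They have mean 0 and variance 1. Their log moment generating function $\psi$ satisfies
$$\psi''\le3,\qquad|\psi'(u)-u|\lesssim\min\{|u|,u^2\}.$$

Apart from the largest $\lceil\zeta D\rceil$, the coordinates of $y$ have absolute value at most $\sqrt\zeta$. Since $p'$ is spread, the vector with entries $\min\{|y_j|,y_j^2\}$ has norm $O(\zeta^{1/3}\|y\|)$. Expanding $\psi$ at each $y_j$ and using $y\perp y'$,
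$$\sum_j\psi(y_j+y_j')\le\tfrac12\|y\|^2+\tfrac32\|y'\|^2+C\zeta^{1/3}(\|y\|^2+\|y'\|^2).$$
By Chernoff's bound, the probability in (16) is at most
$$CD\exp\Big(-\tfrac D2\|p'\|^2-\tfrac D6(\|p''\|^2+b^2)+CD\zeta^{1/3}(\|p\|^2+b^2)\Big).$$
Multiplying by the bound on $R^{-D}$ proves the second claim. ∎

*Proof of Lemma 3.* Fix a small absolute constant $\kappa$, and afterwards choose $c_0$ small in terms of $\kappa$. Split the calls into periods $t=1,2,\dots$ of length $P=\lfloor c\kappa^2n\rfloor$. There are at most $T/4$ periods.

Call unit $i$ *closed* in period $t$ if $i\ge2t$, and give it the threshold
$$\delta_i(t)=\kappa4^{2t+1-i}+iT^{-20}.$$
Two kinds of failure can occur at a closed unit:

- A *jump*: a chosen vector $q$ has $\langle q,O_i\theta_i\rangle^2>\delta_i(t)$.
- An *overflow*: $\alpha_i>\delta_i(t)$ after some step.

Unit $i_*$ is always closed. If no failure occurs, the appended call gives
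$$|\langle x_{i_*},\bar w_{i_*}\rangle|=|\langle\theta_{i_*},Q_{i_*}^T\bar w_{i_*}\rangle|\le\sqrt{\alpha_{i_*}}\,\|\bar w\|\le\|\bar w\|/10.$$
It remains to bound the probability of a first failure.

Fix a step in period $t$ and a closed unit $i$. Put
$$G=\kappa4^{2t+1-i},\qquad\Lambda=G+T^{-20},\qquad\zeta^2=2(G+T^{-19}),\qquad\Sigma=\sum_{j\ge i}\delta_j(t).$$
Then $\Lambda\le5\kappa$, $\Sigma\le2G+T^{-18}$, and $2\delta_j(t)\le\zeta^2$ for all $j\ge i$. Moreover,
$$\zeta^{1/3}\Sigma=o(\Lambda),\qquad\Sigma=o(\zeta),\tag{17}$$
meaning that the ratios are as small as we wish once $\kappa$ is small and $T$ is large. For the first estimate, if $G\ge T^{-18}$ the left side is $O(\kappa^{1/6}G)$, and otherwise it is $O(T^{-21})$. The second follows from $\zeta\ge\max\{\sqrt G,T^{-9.5}\}$.

We compute true probabilities by weighting $\mathbb P_i$ with (13). Condition on the transcript, all link matrices, and $O_1,\dots,O_{i-1}$. This determines whether any failure has occurred so far. Under $\mathbb P_i$, the vectors $O_j\theta_j$ with $j\ge i$ are then independent, and each is uniform subject to $\Pi_{\mathcal F_j}O_j\theta_j=p_j$. So Property 10 applies to each factor of (13).

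In both cases below, $\|p_j\|^2\le2\delta_j(t)$ for all $j\ge i$. By Property 9, the first bound of Property 10 and (17), the outcomes in which some $p_j'$ is not spread contribute at most
$$D^{CkT}e^{2D\Sigma-\zeta D}\le D^{CkT}e^{-D\Lambda/2}.$$
We now consider the remaining outcomes.

*The first failing step has a jump at unit $i$.* Condition just before that step, when $\|p_j\|^2\le\delta_j(t)$ and $q$ is determined. Apply Property 10 with $b^2=\delta_i(t)\ge\Lambda$ at unit $i$, and with $b=0$ at later units. By (17) and Property 9, the probability is at most
$$D^{CkT}e^{-D\Lambda/6+D\,o(\Lambda)}\,\mathbb E_i\Xi\le D^{C'kT}e^{-cD\Lambda}.$$

*The first failing step has no jump, and $i$ is its smallest overflowing unit.* Call this event $\Omega$, and condition just after the step. Step 3 does not change any $\alpha_j$, so the failure occurs in step 1 or 2. As there is no jump, $\|p_j\|^2\le2\delta_j(t)$.

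On $\Omega$ we have
$$\alpha_{i-1}^\circ\le G/4+(i-1)T^{-20},\qquad\kappa\alpha_{i-1}\le G/4+\kappa(i-1)T^{-20}.$$
The first inequality holds because either $t=1$ or unit $i-1$ was closed in period $t-1$. The second follows from the minimality of $i$ if unit $i-1$ is closed. Otherwise $i=2t$, and it follows from $\alpha_{i-1}\le1$ and $G=4\kappa$.

If the inequality of Property 8 held, these bounds would give
$$\alpha_i\le G/2+(i-1)T^{-20}+\Lambda/4<\delta_i(t).$$
Hence $\mathbb P_i(\Omega)\le C^ke^{-cD\Lambda}$. Apply Property 10 with $b=0$, followed by Hölder's inequality and Property 9. The true probability is at most
$$D^{CkT}e^{D\,o(\Lambda)}\big(\mathbb E_i\Xi^{5/4}\big)^{4/5}\,\mathbb P_i(\Omega)^{1/5}\le D^{C'kT}e^{-c'D\Lambda}.$$
The constants in Properties 8–10 do not depend on $\kappa$, so $\kappa$ can indeed be chosen to absorb the terms $o(\Lambda)$.

Finally, $\Lambda\ge T^{-20}$, $k\le nT$ and $D\ge(nT)^{25}$. Summing over the at most $2kT$ choices of step, unit and kind of failure gives a total probability of at most $D^{CkT}\exp(-cDT^{-20})\le1/D$. ∎
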